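\documentclass[11pt]{article}
\usepackage{a4,amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\numberwithin{equation}{section}

\newcommand{\Rd}{{\mathbb{R}^d}}
\newcommand{\MM}{\mathcal{M}_M}
\newcommand{\UM}{\overline{\mathcal{U}}_M}

\begin{document}

\title{Optimal observation domains for the heat equation\\ with localized initial data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We look for the best observation set of prescribed volume for the Dirichlet heat equation on a smooth bounded domain $\Omega$. The initial datum is supported in a connected Lipschitz region $D\Subset\Omega$ and is otherwise arbitrary. The criterion is the worst--case observability constant, without randomization or frequency cut--off. If the volume exceeds $|D|$, then for short times there is a unique optimal set. It is open and semi--analytic, and it converges to a geodesic neighborhood of $D$ as the time tends to $0$. If the volume is at most $|D|$, then for short times no set with boundary of measure zero is optimal. When $D$ is a sufficiently small ball, a unique optimal set exists for all times. In both existence results the optimal set is the Hausdorff limit of the optimal sets for finitely many heat packets, cut off to $D$.
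\end{abstract}

\section{Introduction}

Where should a thermometer be placed if we know the region in which heat was released, but nothing else about the initial temperature? We show that this one piece of information can make the worst--case design problem well posed, and that for short times it determines the shape of the thermometer.

The known existence theorems for optimal observation domains rely on averaging. Privat, Tr\'elat and Zuazua \cite{ptz} randomize the eigenfunction coefficients of the initial datum and obtain a unique optimal set, which is open and semi--analytic. Gimperlein and Waters \cite{gw} consider short times and concentrated data $\epsilon_0^{-d/2}\psi(x/\epsilon_0)$, with $\psi$ supported in a cube, and expand them into Gaussian heat packets. They show that the off--diagonal entries of the resulting Gramian are not negligible, and they too randomize in order to obtain an optimal set. For the deterministic constant with unrestricted data, Mazari-Fouquer, Privat and Tr\'elat \cite{mpt} study relaxed maximizers in large time and leave the existence of an optimal set open. Tr\'elat and Zuazua \cite{tz} treat worst--case actuator design in finite dimensions. Observability from a given ball for restricted classes of data is studied in \cite[Section 3.2]{wwzz}. It does not seem to have been asked whether the localization assumed in \cite{gw} can by itself take the place of randomization.

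To be precise, let $\Omega\subset\Rd$, $d\geq1$, be a smooth, bounded and connected domain. Let $D$ be a nonempty connected Lipschitz domain with $\overline D\subset\Omega$. We consider solutions of $u_t=\Delta u$ in $\Omega$ which vanish on $\partial\Omega$, and for $T>0$ and measurable $\omega\subset\Omega$ we set
\begin{equation}\label{CT}
C_T(\omega)=\inf_{0\neq u(0,\cdot)\in C_c^\infty(D)}\ \frac{\int_0^T\int_\omega|u(t,x)|^2\,dx\,dt}{\int_\Omega|u(T,x)|^2\,dx}\ .
\end{equation}
The data may change sign and oscillate at any frequency. For $D=(-\epsilon_0,\epsilon_0)^d$ they are those of \cite{gw}, with the profile $\psi$ left free. Fix $M\in(0,1)$, put $m=M|\Omega|$, and let $\MM$ be the family of measurable subsets of $\Omega$ of measure $m$. We call $\omega^*\in\MM$ a \emph{regular optimum} if
\begin{itemize}
\item $\omega^*$ maximizes $C_T$ over $\MM$, and is the only maximizer up to null sets;
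\item $\omega^*$ is open, connected and semi--analytic, and $\overline D\subset\omega^*\Subset\Omega$.
\end{itemize}

Let $\rho(x)$ be the infimum of the lengths of paths in $\Omega$ from $x$ to $D$, and let $D_s=\{x\in\Omega:\rho(x)<s\}$. The function $\rho$ is Lipschitz on $\overline\Omega$, and $|\nabla\rho|=1$ a.e.\ outside $\overline D$. Hence $|D_s|$ increases strictly and continuously from $|D|$ to $|\Omega|$ for $0<s\leq\max\rho$. We write $\Lambda$ for the first Dirichlet eigenvalue of $D$. The following is our main theorem.

\begin{thm}\label{main}
a) If $m>|D|$, there is $T_0>0$ such that a regular optimum $\omega_T^*$ exists for every $T<T_0$.\\
b) In this case define $r>0$ by $|D_r|=m$. As $T\to0$, the sets $\omega_T^*$ converge to $D_r$ in Hausdorff distance, and
\[
C_T(\omega_T^*)=T+\Lambda T^2+o(T^2),\qquad C_T(\Omega)-C_T(\omega_T^*)=\exp\Big(-\frac{r^2+o(1)}{2T}\Big).
\]
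c) If $m<|D|$ and $T>0$, no set $\omega$ with $|\partial\omega|=0$ maximizes $C_T$ over $\MM$. The same holds for $m=|D|$ and small $T$.
\end{thm}

For short times, a regular optimum therefore exists if and only if $m>|D|$. The limit shape differs in general from the randomized one. The modulus of each heat packet in \cite{gw} is a decreasing function of the distance to a common center, so their randomized functional is maximized by the intersection of $\Omega$ with a ball. The set $D_r$ retains the shape of $D$ and bends around obstacles.

For concentrated data the restriction to short times can be removed. Let $k(t,x,y)$ be the Dirichlet heat kernel of $\Omega$.

\begin{thm}\label{small}
Let $x_0\in\Omega$. There are $\theta_0,\epsilon_*>0$, depending only on $\Omega$, $x_0$ and $M$, with the following properties.\\
a) A regular optimum exists whenever $D\subset B(x_0,\theta_0\min\{1,\sqrt T\})$. If $T$ is fixed and $D$ shrinks to $x_0$, it converges in Hausdorff distance to the superlevel set of measure $m$ of $\Phi_T(x)=\int_0^Tk(t,x,x_0)^2\,dt$.\\
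b) If $D=B(x_0,\epsilon_0)$ with $\epsilon_0<\epsilon_*$, a regular optimum exists for every $T>0$.
\end{thm}

Finally we consider the approximation by heat packets. Fix $\sigma>0$, and $L>0$ with $\overline D\subset(-\pi L,\pi L)^d$. Let $C_T^N(\omega)$ be the infimum of the quotient in \eqref{CT} over the data
\[
u(0,x)=\chi_D(x)\sum_{n\in\mathbb Z^d,\ |n|\leq N}c_n\exp\Big(-\frac{|x|^2}{4\sigma^2}+\frac{i\,n\cdot x}{L}\Big).
\]
This is the lowest eigenvalue of a matrix pencil, with all off--diagonal entries kept. For waves, truncated design problems may suffer from spillover \cite{hh}. Here they do not.

\begin{thm}\label{scheme}
Let $D$ and $T$ be as in Theorem \ref{main} a), Theorem \ref{small} a) or Theorem \ref{small} b), with regular optimum $\omega^*$. For large $N$ the functional $C_T^N$ has a regular optimum $\omega_N^*$, and $\omega_N^*\to\omega^*$ in Hausdorff distance.
\end{thm}

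As in \cite{ptz,gw}, a minimax argument reduces the problem to the level sets of a function $\varphi$. We run it over trace class operators, in the manner of $E$--optimal design \cite{pu}. Localization makes $\varphi$ analytic outside $\overline D$. The difficulty is to bound $\varphi$ from below at \emph{every} point of $\overline D$, since the worst data are distributions of unknown sign. For general solutions which change sign, distance alone does not govern short--time observability \cite{ll}. We prove that near--minimizers of $C_T(\Omega)$ nevertheless obey a time--integrated form of Varadhan's formula \cite{va}. The proof uses complex time, as Coulhon and Sikora \cite{cs} do for upper bounds. Theorem \ref{main} c) combines Kannai's transform \cite{ka} with the elliptic extension of \cite{lr}, and is related to the irregularity of optimal null controls found in \cite{mz}.

Our arguments give no explicit $T_0$ and no rate in Theorem \ref{scheme}. We do not treat disconnected $D$, and Theorem \ref{main} c) makes no claim about sets whose boundary has positive measure.

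Section \ref{model} studies the problem with $\omega=\Omega$. The three theorems are proved in Section \ref{proofs}, and the Appendix contains the Gaussian estimates we need.\\

\noindent\emph{Notation:} We put $K=\overline D$ and write $\|\cdot\|$ for the $L^2$ norm. The solutions with data $\mu,\mu_i,\dots$ are $u,u_i,\dots$. The Dirichlet eigenvalues and orthonormal eigenfunctions of $\Omega$ are $\lambda_j$ and $\Psi_j$.

\section{The model problem with full observation}\label{model}

Up to and including Proposition \ref{ball} we also allow $\Omega=\Rd$. Real and imaginary parts decouple in \eqref{CT}, so we may use real data. Let $X$ be the space of real distributions in $H^{-1}(\Rd)$ with support in $K$. As $D$ is Lipschitz, $C_c^\infty(D)$ is dense in $X$, and $H^1$ functions supported in $K$ belong to $H_0^1(D)$ \cite[Theorem 3.29]{mc}. We set
\[
\|\mu\|_T^2=\int_0^T\|u(t)\|^2\,dt,\qquad\|\mu\|_{-1}^2=2\int_0^\infty e^{-2t}\|u(t)\|^2\,dt .
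\]
The second norm is dual to that of $H_0^1(\Omega)$. On $X$ it is equivalent to the norm of $H^{-1}(\Rd)$, with constants that depend only on a lower bound for $\mathrm{dist}(K,\partial\Omega)$. For fixed $T$ the two norms above are equivalent, so the infimum in \eqref{CT} may be taken over $X$. The spectral theorem and the decay of $\|u(t)\|$ give
\begin{equation}\label{basic}
\|\mu\|_T^2\geq T\|u(T)\|^2+T^2\|\nabla u(T)\|^2,\qquad\|\mu\|_{-1}^2\leq2\|\mu\|_T^2+\|u(T)\|^2 .
\end{equation}

We call $\mu\in X$ an \emph{$\alpha$--minimizer} if $\|\mu\|_T^2\leq(C_T(\Omega)+\alpha)\|u(T)\|^2$. Suppose that a sequence $(\mu_i)$ satisfies
\begin{equation}\label{cheb}
\sum_i\big(\|\mu_i\|_T^2-C_T(\Omega)\|u_i(T)\|^2\big)\leq\frac\alpha4,\qquad\sum_i\|u_i(T)\|^2\geq\frac34 .
\end{equation}
The terms of the first sum are nonnegative. By Chebyshev's inequality, the $\alpha$--minimizers then contribute at least $\frac12$ to the second sum.

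The next lemma collects two classical estimates. It is proved in the Appendix.

\begin{lem}\label{gauss}
a) Let $p=2d+2$ and $\eta>0$. For $\mu\in X$, $x\in\overline\Omega$ and $\mathrm{Re}\,\tau\geq2$,
\[
\Big|u\Big(\frac1{4\tau},x\Big)\Big|\leq C_\eta|\tau|^p\exp\big(-(\rho(x)-\eta)_+^2(\mathrm{Re}\,\tau-1)\big)\|\mu\|_{-1}.
\]
b) If $0\leq f\in L^2$ is continuous and positive in $D$, then $\liminf\limits_{t\to0}4t\log(e^{t\Delta}f)(x)\geq-\rho(x)^2$ for all $x\in\Omega$.
\end{lem}

For bounded $\Omega$ and $T\leq\frac18$, part a) with $\eta/2$ in place of $\eta$ implies
\begin{equation}\label{upper}
\int_0^Tu(t,x)^2\,dt\leq C_\eta\,e^{-(\rho(x)-\eta)^2/2T}\|\mu\|_{-1}^2\qquad\text{if }\rho(x)\geq\eta .
\end{equation}
The key estimate is a matching lower bound for near--minimizers.

\begin{pro}\label{key}
We have $C_T(\Omega)=T+\Lambda T^2+o(T^2)$ as $T\to0$. Let $E\subset\Omega$ be compact and $\gamma>0$. If $T$ is small enough, every $T^3$--minimizer satisfies
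\begin{equation}\label{lower}
\int_0^Tu(t,x)^2\,dt\geq e^{-(\rho(x)^2+\gamma)/2T}\|u(T)\|^2\qquad\text{for all }x\in E .
\end{equation}
\end{pro}

\begin{proof}
Let $\psi_D>0$ be the normalized first Dirichlet eigenfunction of $D$, extended by zero, and let $v(t)=e^{t\Delta}\psi_D$. Since $\psi_D\in H_0^1(\Omega)$, we have $\|v(t)\|^2=1-2\Lambda t+o(t)$. Therefore $C_T(\Omega)\leq T+\Lambda T^2+o(T^2)$.

Let $T_n\to0$, and let $\mu_n$ be $T_n^3$--minimizers with $\|u_n(T_n)\|=1$. By \eqref{basic}, $\|\mu_n\|_{-1}$ is bounded and $\|\nabla u_n(T_n)\|^2\leq\Lambda+o(1)$. By Lemma \ref{gauss} a), $u_n(T_n)\to0$ in $L^2$ outside every neighborhood of $K$. So a subsequence of $u_n(T_n)$ converges in $L^2$ to some $f\in H_0^1(D)$ with $\|f\|=1$, and
\[
\Lambda\leq\|\nabla f\|^2\leq\liminf\|\nabla u_n(T_n)\|^2\leq\Lambda .
\]
With \eqref{basic} this proves the expansion of $C_T(\Omega)$. Since $D$ is connected, $f=\psi_D$ after a change of sign. For each fixed $t>0$ it follows that
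\begin{equation}\label{conv}
u_n(t)=e^{(t-T_n)\Delta}u_n(T_n)\to v(t)\qquad\text{uniformly.}
\end{equation}

Suppose that \eqref{lower} fails along such a sequence at points $x_n\to x\in E$. Put $\rho=\rho(x)$ and $R_n=1/(4T_n)$. After decreasing $\gamma$ we have
\begin{equation}\label{fails}
\int_0^{T_n}u_n(t,x_n)^2\,dt\leq e^{-2(\rho^2+\gamma)R_n}.
\end{equation}
We transport this smallness from times of order $T_n$ to fixed times, where \eqref{conv} applies.

Choose $\delta>0$ with $2\rho^2\delta\leq\gamma$. Let $h$ be the harmonic measure of the segment $[1,1+\delta]$ in the right half plane slit along this segment. By Hopf's lemma there is $c>0$ with $h(z)\geq cz$ for $0<z\leq1$. Next choose $\eta>0$ so small that $\rho_\eta=(\rho-2\eta)_+$ satisfies
\begin{equation}\label{eta}
\rho_\eta^2+c\gamma/4>\rho^2 .
\end{equation}
By Lemma \ref{gauss} a) there is a constant $A$ such that, for large $n$, the holomorphic functions
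\[
F_n(z)=A^{-1}\tau^{-p}e^{\rho_\eta^2z}\,u_n\Big(\frac1{4\tau},x_n\Big),\qquad\tau=z+2,
\]
satisfy $|F_n|\leq1$ for $\mathrm{Re}\,z\geq0$. Let $I_n=[R_n,(1+\delta)R_n]$. The substitution $t=1/(4\tau)$ and \eqref{fails} give
\[
\int_{I_n}|F_n|^2\,dz\leq Ce^{2\rho^2(1+\delta)R_n-2(\rho^2+\gamma)R_n}\leq Ce^{-\gamma R_n}.
\]
Cauchy's estimate gives $|F_n'|\leq1$ on $I_n$, and so $\max_{I_n}|F_n|^3\leq8\int_{I_n}|F_n|^2$. Thus $|F_n|\leq e^{-\gamma R_n/4}$ on $I_n$ for large $n$. By the two--constants theorem,
\[
|F_n(z)|\leq\exp\Big(-\frac{\gamma R_n}4\,h\Big(\frac z{R_n}\Big)\Big)\leq e^{-c\gamma z/4},\qquad0<z\leq R_n .
\]
The last bound does not depend on $n$. Passing to the limit with \eqref{conv}, we find
\[
v\Big(\frac1{4\tau},x\Big)\leq A\tau^p\exp\big(-(\rho_\eta^2+c\gamma/4)(\tau-2)\big)\qquad\text{for all }\tau>2 .
\]
In view of \eqref{eta}, this contradicts Lemma \ref{gauss} b).
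\end{proof}

For a ball in the whole space, the lower bound on $K$ extends to any bounded range of times.

\begin{pro}\label{ball}
Let $\Omega=\Rd$, $D=B(0,1)$ and $T_1>0$. There is $\eta>0$ such that for all $T\leq T_1$ every $\eta T^3$--minimizer satisfies
\[
\int_0^Tu(t,x)^2\,dt\geq\eta\,e^{-1/T}\|u(T)\|^2\qquad\text{for all }x\in K .
\]
\end{pro}

\begin{proof}
Proposition \ref{key} covers small $T$. If the assertion is false, there are therefore $T_n\to T>0$, points $x_n\to x\in K$ and $o(1)$--minimizers $\mu_n$ with $\|u_n(T_n)\|=1$ and $\int_0^{T_n}u_n(t,x_n)^2dt\to0$. As an infimum of continuous functions, $C_T(\Rd)$ is upper semicontinuous in $T$. By \eqref{basic} we may assume that $\mu_n\rightharpoonup\mu$ in $X$. Then $\hat\mu_n\to\hat\mu$ pointwise and $|\hat\mu_n(\xi)|\leq C(1+|\xi|)$, so $\|u(T)\|=1$. By Fatou's lemma $\mu$ is a $0$--minimizer, and $u(t,x)=0$ for $0<t<T$.

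We claim that $\mu$ is radial. Put
\[
w(z)=e^{-2Tz^2}\Big(\frac{e^{2Tz^2}-1}{2z^2}-C_T(\Rd)\Big),\qquad Q(\nu)=\int_\Rd w(|\xi|)\,|\hat\nu(\xi)|^2\,d\xi .
\]
Then $Q\geq0$ on $X+iX$ and $Q(\mu)=0$. The bracket increases strictly for $z>0$, so $w$ changes sign at exactly one $z_0>0$, from negative to positive.

Let $Y$ run through real homogeneous harmonic polynomials which form an orthonormal basis of $L^2(S^{d-1})$. If $Y$ has degree $j$, then
\[
f_Y(z)=z^{-j}\int_{S^{d-1}}\hat\mu(z\vartheta)Y(\vartheta)\,d\vartheta
\]
is even and entire, because $Y$ is orthogonal to polynomials of lower degree or of opposite parity. It is bounded by a polynomial times $e^{|\mathrm{Im}\,z|}$. We have $|\mathrm{Im}\sqrt{\zeta\cdot\zeta}|\leq|\mathrm{Im}\,\zeta|$ on $\mathbb C^d$. By the Paley--Wiener--Schwartz theorem, $f_Y(|\xi|)$ and $Y(\xi)f_Y(|\xi|)$ are Fourier transforms of distributions supported in $K$. The second function is the component of $\hat\mu$ along $Y$, so both distributions lie in $H^{-1}$. Thus $Q(\mu)$ is the sum of the nonnegative numbers
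\[
Q_Y=\int_0^\infty w\,|f_Y|^2z^{2j+d-1}\,dz,
\]
and all of them vanish. If $j\geq1$ and $f_Y\neq0$, the inequality $(z^{2j}-z_0^{2j})w(z)>0$ for $z\neq z_0$ gives
\[
\int_0^\infty w\,|f_Y|^2z^{d-1}\,dz<z_0^{-2j}Q_Y=0 .
\]
This contradicts $Q\geq0$ and proves the claim.

Hence $\hat\mu(\xi)=f(|\xi|)$ with $f$ entire, and
\[
0=u(t,x)=\int_0^\infty e^{-tz^2}f(z)J(z)z^{d-1}\,dz,\qquad J(z)=(2\pi)^{-d}\int_{S^{d-1}}e^{izx\cdot\vartheta}\,d\vartheta,
\]
for $0<t<T$. Uniqueness for the Laplace transform gives $fJ=0$. As $J(0)\neq0$, we obtain $\mu=0$, a contradiction.
\end{proof}

If $D$ is much smaller than the diffusion length, the relevant data act like a point source.

\begin{lem}\label{point}
Let $\Omega$ be bounded, $0\in\Omega$, $\ell=\min\{1,\sqrt T\}$, $\beta=\|k(T,\cdot,0)\|$ and $D\subset B(0,\theta\ell)$. Assume that $\sum\|u_i(T)\|^2=1$ and $\sum\|\mu_i\|_T^2\leq C_T(\Omega)/M$. If $\theta$ is small, then for $t>0$ and $x\in\Omega$
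\begin{equation}\label{pointest}
\Big|\beta\Big(\sum_iu_i(t,x)^2\Big)^{1/2}-k(t,x,0)\Big|\leq C\sqrt\theta\,\Big(k(t,x,0)+\ell\sup_{|y|\leq2\theta\ell}|\nabla_yk(t,x,y)|\Big).
\end{equation}
The constant $C$ and the bound on $\theta$ do not depend on $T$ or $D$.
\end{lem}

\begin{proof}
For $\lambda\geq\lambda_1$ the quantities $(1-e^{-2\lambda T})/\lambda$ and $(\lambda+\ell^{-2})^{-1}$ are comparable, uniformly in $T$. So $\|\cdot\|_T$ is uniformly equivalent to the dual of the norm $[h]=\|\nabla h\|+\ell^{-1}\|h\|$ on $H_0^1(\Omega)$. Let $q(\mu)=\langle\mu,1\rangle$, and let $\kappa$ be the norm of $q$ on $(X,\|\cdot\|_T)$.

Put $\epsilon=\theta\ell$, and let $f$ be smooth with $|\nabla f|\leq A$ on $B(0,2\epsilon)$. Let $g=(f-f(0))\chi(\cdot/\epsilon)$, where $\chi\in C_c^\infty(B(0,2))$ equals $1$ near the closed unit ball. Then $|g|\leq C\epsilon A$ and $|\nabla g|\leq CA$. Since
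\[
\int_{|x_1|<2\epsilon}h^2\,dx\leq4\epsilon\|h\|\,\|\nabla h\|\leq4\theta\ell^2[h]^2,
\]
we obtain $[gh]\leq C\sqrt\theta\,\ell A\,[h]$. By duality the same bound holds for multiplication by $g$ on $(X,\|\cdot\|_T)$. Therefore
\begin{equation}\label{mono}
|\langle\mu,f\rangle-q(\mu)f(0)|=|q(g\mu)|\leq C\sqrt\theta\,\ell A\,\kappa\|\mu\|_T .
\end{equation}
Take $f=e^{T\Delta}h$ with $\|h\|=1$. By \eqref{k2} we may use $A=C\beta/\ell$, and so
\[
\|u(T)-q(\mu)k(T,\cdot,0)\|\leq C\sqrt\theta\,\beta\kappa\|\mu\|_T .
\]
For small $\theta$ this gives $C_T(\Omega)\leq2(\beta\kappa)^{-2}$, and hence $(\beta\kappa)^2\sum\|\mu_i\|_T^2\leq2/M$. Applying the last display to the $\mu_i$ and taking $\ell^2$ norms in $i$, we find $\beta(\sum q(\mu_i)^2)^{1/2}=1+O(\sqrt\theta)$. Now \eqref{pointest} follows in the same way from \eqref{mono} with $f=k(t,x,\cdot)$.
\end{proof}

\section{Proof of Theorems \ref{main}, \ref{small} and \ref{scheme}}\label{proofs}

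From now on $\Omega$ is bounded. We relax the problem to the weak--$*$ compact convex set
\[
\UM=\Big\{a\in L^\infty(\Omega;[0,1]):\int_\Omega a\,dx=m\Big\},
\]
defining $C_T(a)$ by \eqref{CT} with the weight $a$ in place of $\chi_\omega$. This functional is an infimum of weak--$*$ continuous ones, so it attains its maximum $C^*$. The constant density $M$ and \eqref{basic} show that $MT\leq C^*\leq C_T(\Omega)$.

A \emph{family} is a sequence $(\mu_i)$ in $X$ with $\sum\|\mu_i\|_T^2<\infty$ and $\sum\|u_i(T)\|^2=1$. Its \emph{profile} and its truncated profiles are
\[
\varphi(x)=\sum_i\int_0^Tu_i(t,x)^2\,dt\in[0,\infty],\qquad\varphi^\delta(x)=\sum_i\int_\delta^Tu_i(t,x)^2\,dt .
\]
The $\varphi^\delta$ are continuous on $\overline\Omega$ and increase to $\varphi$ as $\delta\to0$, so $\varphi$ is lower semicontinuous. We call the family \emph{extremal} if $\int b\varphi\leq C^*$ for all $b\in\UM$.

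\begin{lem}\label{saddle}
a) Let $\varphi_n$ be profiles with $\max_{b\in\UM}\int b\varphi_n\to C^*$. There are a subsequence and an extremal family, with profile $\varphi$, such that $\varphi_n^\delta\to\varphi^\delta$ uniformly for each $\delta>0$.\\
b) Extremal families exist, and each satisfies $\sum\|\mu_i\|_T^2\leq C_T(\Omega)/M$.\\
c) Let $(\mu_i)$ be extremal and let $a$ maximize $C_T$ over $\UM$. Then $a$ maximizes $b\mapsto\int b\varphi$, and each $\mu_i\neq0$ attains the infimum $C_T(a)$.
\end{lem}

\begin{proof}
To a family we associate the nonnegative trace class operator $\Gamma=\sum\mu_i\otimes\mu_i$ on $(X,\|\cdot\|_T)$. It satisfies $\mathrm{tr}\,\Gamma=\int\varphi$ and $\mathrm{tr}(H\Gamma)=1$, where $H$ is the compact operator of the form $\|u(T)\|^2$. Every nonnegative trace class operator with $\mathrm{tr}(H\Gamma)=1$ arises in this way, and $\varphi$ depends linearly on $\Gamma$.

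For a), the choice $b=M$ shows that $\mathrm{tr}\,\Gamma_n$ is bounded. A subsequence converges to some $\Gamma\geq0$ when tested against compact operators, and $\mathrm{tr}(H\Gamma)=1$. The forms $\int_\delta^Tu(t,x)^2dt$ are compact and depend continuously in norm on $x\in\overline\Omega$. Hence $\varphi_n^\delta\to\varphi^\delta$ uniformly. It follows that $\int b\varphi^\delta\leq C^*$ for all $b$ and $\delta$, so the limit is extremal.

The function $(b,\Gamma)\mapsto\int b\varphi$ is affine and continuous in each variable, and $\UM$ is compact. Sion's minimax theorem \cite{si} gives
\[
\inf_\Gamma\max_b\int b\varphi=\max_b\inf_\Gamma\int b\varphi=\max_bC_T(b)=C^* .
\]
With a) this proves existence, and $b=M$ gives the bound in b). Finally, $C^*=C_T(a)\leq\int a\varphi\leq C^*$. The first inequality is a sum of inequalities for the $\mu_i$, so each of these is an equality. This proves c).
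\end{proof}

\begin{lem}\label{crit}
a) Every profile is continuous on $\overline\Omega\setminus K$ and vanishes on $\partial\Omega$. In $\Omega\setminus K$ it is real analytic, subharmonic and nowhere locally constant.\\
b) Suppose that the profile of an extremal family satisfies
\begin{equation}\tag{H}
\min_K\varphi>s\quad\text{and}\quad|\{\varphi>s\}|<m\qquad\text{for some }s>0 .
\end{equation}
Then $\{\varphi>s^*\}$ is a regular optimum for some $s^*\in(0,s)$.
\end{lem}

\begin{proof}
Extended by zero to $t<0$, a solution with datum in $X$ solves the heat equation in $\mathbb R\times(\Omega\setminus K)$. By local parabolic estimates, $|u|\leq C_E\|\mu\|_T$ on $[0,T]\times E$ for compact $E\subset\overline\Omega\setminus K$. Hence
\begin{equation}\label{tail}
0\leq\varphi-\varphi^\delta\leq C_E^2\,\delta\int_\Omega\varphi\,dx\qquad\text{on }E,
\end{equation}
which gives the continuity and the boundary values. By interior analyticity, each point of $\Omega\setminus K$ has a complex neighborhood to which all $u(t,\cdot)$, $0\leq t\leq T$, extend holomorphically with a bound $C\|\mu\|_T$. The series for $\varphi$ converges uniformly there. So $\varphi$ is analytic in $\Omega\setminus K$, and since $u_i(0,x)=0$ in this set,
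\[
\Delta\varphi=\sum_i\Big(u_i(T,x)^2+2\int_0^T|\nabla u_i(t,x)|^2\,dt\Big).
\]
Some $u_i(T)$ is a nonzero analytic function on the connected set $\Omega$. Thus $\Delta\varphi>0$ a.e.\ in $\Omega\setminus K$, and a) follows.

Under (H), the level sets $\{\varphi=s'\}$ with $0\leq s'\leq s$ avoid $K$, so they are null by a). Therefore $|\{\varphi>s'\}|$ is continuous on $[0,s]$ and equals $|\Omega|$ at $0$. It takes the value $m$ at some $s^*\in(0,s)$. The characteristic function of $\omega^*=\{\varphi>s^*\}$ is the only maximizer of $\int b\varphi$ over $\UM$. By Lemma \ref{saddle} c) it is the only maximizer of $C_T$ over $\UM$, and hence over $\MM$.

The set $\omega^*$ is open and contains $K$, and its boundary lies in $\Omega\setminus K$. So it is semi--analytic. On a component which does not contain $K$, the function $\varphi$ would be subharmonic, larger than $s^*$, and equal to $s^*$ on the boundary. This is impossible, so $\omega^*$ is connected.
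\end{proof}

\begin{lem}\label{level}
Let $E\subset\Omega$ be compact and nonempty. Let $f$ have the properties in Lemma \ref{crit} a), with $E$ in place of $K$, and let $f_n\to f$ uniformly on compact subsets of $\overline\Omega\setminus E$. Suppose that $\omega=E\cup\{f>s^*\}$ is open, where $s^*>0$, and that $\omega$ and $\omega_n=E\cup\{f_n>s_n\}$ have measure $m$. Then $\omega_n\to\omega$ in Hausdorff distance.
\end{lem}

\begin{proof}
Let $V(s)=|E\cup\{f>s\}|$. For $s<s^*$ the set $E\cup\{f>s\}$ is a neighborhood of $\overline\omega$, so $V(s)>m$. For $s>s^*$ it misses the points of $\omega$ near $\partial\omega$, so $V(s)<m$. The level sets of $f$ are null, and therefore $|E\cup\{f_n>s\}|\to V(s)$. This forces $s_n\to s^*$. Consequently each point of $\omega$ eventually lies in $\omega_n$, and $\omega_n$ eventually lies in any neighborhood of $E\cup\{f\geq s^*\}$. The last set equals $\overline\omega$, because $f$ has no local maximum in $\Omega\setminus E$.
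\end{proof}

\begin{proof}[Proof of Theorem \ref{main} a), b)]
For each small $T$ take any extremal family, with profile $\varphi$. By Lemma \ref{saddle} b) and \eqref{basic}, $\sum\|\mu_i\|_{-1}^2$ is bounded independently of $T$. So \eqref{upper} gives
\begin{equation}\label{phiup}
\varphi\leq C_\eta\,e^{-(\rho-\eta)^2/2T}\qquad\text{on }\{\rho\geq\eta\}.
\end{equation}
Since $D_r\in\MM$, extremality gives $\int_{D_r}\varphi\leq C^*$. For $\eta<r$ we conclude that
\begin{equation}\label{near}
C^*\leq C_T(\Omega)\leq\sum_i\|\mu_i\|_T^2=\int_\Omega\varphi\,dx\leq C^*+C_\eta\,e^{-(r-\eta)^2/2T}.
\end{equation}
In particular \eqref{cheb} holds with $\alpha=T^3$. Given a compact set $E\subset\Omega$ and $\gamma>0$, Proposition \ref{key} now shows that for small $T$
\begin{equation}\label{philow}
\varphi\geq\tfrac12\,e^{-(\rho^2+\gamma)/2T}\qquad\text{on }E .
\end{equation}
Let $s=e^{-r^2/8T}$. For small $T$, \eqref{philow} gives $\min_K\varphi>s$, and \eqref{phiup} gives $\{\varphi>s\}\subset D_{3r/4}$. Thus (H) holds, and Lemma \ref{crit} proves a).

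Write the level as $s^*=e^{-r_T^2/2T}$ with $r_T>0$. For any $\eta>0$ and any compact $E\subset\Omega$, the same two estimates give
\[
E\cap D_{r_T-\eta}\subset\omega_T^*\subset D_{r_T+\eta}
\]
for small $T$. Comparing volumes, we find $r_T\to r$. So every point of $D_r$ eventually lies in $\omega_T^*$, and eventually $\omega_T^*\subset D_{r+2\eta}$. Points of $D_{r+2\eta}$ are within distance $2\eta$ of $D_r$, and the Hausdorff convergence follows.

The expansion of $C_T(\omega_T^*)=C^*$ and the upper bound for $C_T(\Omega)-C^*$ follow from \eqref{near} and Proposition \ref{key}. For the lower bound, note that $C_T(\Omega)$ is attained, since $H$ is compact. Let $u$ be a minimizer with $\|u(T)\|=1$, and fix a closed ball $E\subset\Omega\cap\{r<\rho<r+\eta\}$. For small $T$ this ball is disjoint from $\omega_T^*$. By \eqref{lower},
\[
C_T(\Omega)-C_T(\omega_T^*)\geq\int_0^T\!\!\int_Eu^2\,dx\,dt\geq|E|\,e^{-((r+\eta)^2+\gamma)/2T}.
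\]
As $\eta$ and $\gamma$ are arbitrary, this proves b).
\end{proof}

The converse needs two more lemmas, valid for all $m$ and $T$.

\begin{lem}\label{nogap}
We have $\sup_{\omega\in\MM}C_T(\omega)=C^*$.
\end{lem}

\begin{proof}
Let $C_T(a)=C^*$ and $0<\eta<1$. Put $\Sigma=D_\delta\setminus K$. Let $b=1$ on $\Sigma$ and $b=(1-\eta)a+c$ elsewhere, with $c$ determined by $\int b=m$. As $\delta\to0$ we have $c\to\eta M$, so we can fix $\delta$ with $0<c<\eta$ and $D_\delta\Subset\Omega$. Choose $\omega_n\in\MM$ containing $\Sigma$ such that $\chi_{\omega_n}\to b$ weak--$*$. Choose data in $C_c^\infty(D)$ with
\[
\|u_n(T)\|=1,\qquad\int_0^T\!\!\int_{\omega_n}u_n^2\,dx\,dt\leq C_T(\omega_n)+\frac1n\leq C^*+1 .
\]
As $\Sigma$ is open and nonempty, all solutions satisfy $\|u(t)\|^2\leq C(t)\int_0^t\int_\Sigma u^2$ for each $t>0$ \cite{lr}. So a subsequence of $u_n$ converges in $C([t,T];L^2)$, for every $t>0$, to a solution $u$ with
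\[
\|u(T)\|=1,\qquad\int_0^T\!\!\int_\Omega b\,u^2\,dx\,dt\leq\sup_{\MM}C_T .
\]
Since $b\geq c$, the function $u$ is square integrable on $(0,T)\times\Omega$. Hence $u=e^{t\Delta}\mu$ with $\mu\in H^{-1}(\Omega)$.

It remains to locate the support of $\mu$. Let $g\in C_c^\infty(\Omega\setminus K)$. Take a smooth $\chi$ which vanishes near $K$ and equals $1$ on $\mathrm{supp}\,g$ and outside $D_\delta$. The inequality $\frac d{dt}\|\chi u_n\|^2\leq2\|u_n\nabla\chi\|^2$ shows that $\|\chi u_n(t)\|\leq C$ for all $n$ and $t\leq T$. Therefore $|\langle u_n(t),g\rangle|=|\int_0^t\langle u_n,\Delta g\rangle|\leq Ct$, and $\langle\mu,g\rangle=0$. Thus $\mu\in X$, and $\sup_{\MM}C_T\geq C_T(b)\geq(1-\eta)C^*$.
\end{proof}

\begin{lem}\label{rigid}
A maximizer $a$ of $C_T$ over $\UM$ cannot vanish a.e.\ on a ball $U\subset D$.
\end{lem}

\begin{proof}
Define a bounded operator $G:H^{-1}(\Omega)\to H_0^1(\Omega)$ by
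\[
\langle G\mu,\nu\rangle=\int_0^\infty\!\!\int_\Omega a\,(e^{t\Delta}\mu)(e^{t\Delta}\nu)\,dx\,dt .
\]
By Lemma \ref{saddle} c), the infimum $C_T(a)$ is attained at some $\mu\neq0$ in $X$. Writing $\int_0^T=\int_0^\infty-\int_T^\infty$ in its Euler--Lagrange equation, we obtain
\[
G\mu=e^{T\Delta}g\quad\text{in }D,\qquad\text{where }g=Gu(T)+C^*u(T).
\]
Suppose that $a=0$ on $U$. Since $G\Psi_j=(\lambda_j-\Delta)^{-1}(a\Psi_j)$, we have $\Delta G\Psi_j=\lambda_jG\Psi_j$ in $U$. Expansion in eigenfunctions then shows that
\[
W(s,\cdot)=G\cos(s\sqrt{-\Delta})\mu-\cosh(s\sqrt{-\Delta})e^{T\Delta}g
\]
is harmonic in $\mathbb R\times U$. It is even in $s$ and vanishes on $\{0\}\times U$. Its Cauchy data there are zero, so $W=0$ in $\mathbb R\times U$.

We have $\|W(s)\|\leq Ce^{s^2/4T}$. For $0<t<T$ we may therefore integrate $W$ against $(4\pi t)^{-1/2}e^{-s^2/4t}\,ds$, which gives $Gu(t)=e^{(T-t)\Delta}g$ in $U$. Letting $t\to T$, we find $C^*u(T)=0$ in $U$. As $C^*>0$ and $u(T)$ is analytic, $\mu=0$. This is a contradiction.
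\end{proof}

\begin{proof}[Proof of Theorem \ref{main} c)]
Let $\omega$ be a maximizer over $\MM$ with $|\partial\omega|=0$. Lemmas \ref{nogap} and \ref{rigid} give $D\subset\overline\omega$. So $m\geq|D|$, and if $m=|D|$ then $\omega=D$ up to a null set. It remains to show that $C_T(D)<C^*$ when $m=|D|$ and $T$ is small.

By \eqref{basic} and \eqref{upper}, $C_T(D_s)\geq T-o(T)$ for each $s>0$. The densities $m|D_s|^{-1}\chi_{D_s}$ are admissible, and letting $s\to0$ gives $\liminf_{T\to0}C^*/T\geq1$.

To bound $C_T(D)$, consider the continuous bilinear form
\[
Q(f,g)=\int_0^1\!\!\int_0^\infty(e^{t\Delta}f)(e^{t\Delta}g)\,dx\,dt-\int_{\mathbb R}(e^{\Delta}f)(e^{\Delta}g)\,dx
\]
on $H^{-1}(\mathbb R)$, and let $P(t,y)=(8\pi t)^{-1/2}e^{-y^2/8t}$. For Dirac masses we have
\[
Q(\delta_0,\delta_0)=\frac12\int_0^1P(t,0)\,dt-P(1,0)=0,\qquad Q(\delta_0,\delta_2)\leq\int_0^1P(t,2)\,dt-P(1,2)<0,
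\]
because $P(t,2)$ increases on $(0,1)$. So the quadratic form is negative at $\delta_0+\eta\delta_2$ for small $\eta>0$, and by density at some element of $C_c^\infty(0,\infty)$. Multiplying this function by a widely spread bump in $x_2,\dots,x_d$, we obtain $g\in C_c^\infty(\{x_1>0\})$ with
\[
\int_0^1\!\!\int_{x_1>0}|e^{t\Delta}g|^2\,dx\,dt<\|e^{\Delta}g\|^2
\]
for the heat flow on $\Rd$.

Choose coordinates in which $0\in\partial D$ and $\partial D$ has a tangent plane at $0$, with inner normal $e_1$. For small $T$ the datum $g(x/\sqrt T)$ lies in $C_c^\infty(D)$. After dilation by $T^{-1/2}$, the function $\chi_D$ converges a.e.\ to $\chi_{\{x_1>0\}}$. The rescaled solutions converge pointwise to $e^{t\Delta}g$ and are dominated by $e^{t\Delta}|g|$. Hence $\limsup_{T\to0}C_T(D)/T<1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{small}]
Assume $x_0=0$, and fix $r_0>0$ with $B(0,r_0)\subset\Omega$ and $|B(0,r_0)|<m$.

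a) Let $D\subset B(0,\theta\ell)$ with $\theta$ small. By Lemma \ref{saddle} b), Lemma \ref{point} applies to every extremal family. Let $x\in K$ and $C_1\theta\ell^2\leq t\leq\ell^2$, where $C_1$ is a large constant. By \eqref{k1}, the right hand side of \eqref{pointest} is then at most $\frac12k(t,x,0)$. Since $\ell^2\leq\min\{1,T\}$,
\[
\beta^2\varphi(x)\geq c\int_{C_1\theta\ell^2}^{\ell^2}t^{-d}\,dt\geq c\log\frac1{C_1\theta}\qquad\text{for }x\in K .
\]
For $|x|\geq r_0$, \eqref{pointest} and \eqref{k3} give $\beta^2\varphi(x)\leq C$. The constants do not depend on $T$ or $D$, so (H) holds once $\theta\leq\theta_0$.

Now fix $T$ and let $\theta\to0$. By \eqref{pointest} and \eqref{k3}, $\beta^2\varphi\to\Phi_T$ uniformly on compact subsets of $\overline\Omega\setminus\{0\}$. The proof of Lemma \ref{crit} a) applies to $\Phi_T$, with $\{0\}$ in place of $K$, and $\Phi_T(x)\to\infty$ as $x\to0$ by \eqref{k1}. So $\Phi_T$ has an open superlevel set of measure $m$. Lemma \ref{level} with $E=\{0\}$ gives the convergence, since adjoining $0$ moves the optimum by at most $\theta\ell$ in Hausdorff distance.

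b) Let $\epsilon_0\leq\theta_0$ and $T_1=\theta_0^{-2}$. Part a) covers $T\geq T_1\epsilon_0^2$. For the other times we rescale by $R=1/\epsilon_0$, which preserves $M$ and condition (H). Thus $D=B(0,1)$, the domain is $R\Omega$, and $T\leq T_1$. A tilde marks solutions in $\Rd$. We write $\mathcal E$ for quantities bounded by $Ce^{-cR^2/T}$, where $c,C>0$ are independent of large $R$ and of $T\leq T_1$.

Pairing $\mu\in X$ with the Gaussian kernel gives
\[
|\tilde u(t,x)|\leq Ce^{-|x|^2/32t}\|\mu\|_{-1}\qquad\text{for }|x|\geq4,\ t\leq T_1 .
\]
The difference $u-\tilde u$ has zero initial values in $R\Omega$. By the maximum principle it is bounded by the values of $|\tilde u|$ on the boundary. Extend $u$ by zero. For $t\leq T$, the $L^2$ and $L^\infty$ norms of $u(t)-\tilde u(t)$ on $\Rd$, and those of $u(t)$ on $\{|x|\geq r_0R\}$, are then at most $\mathcal E\|\mu\|_{-1}$.

The constant $C_T(\Rd)$ is bounded for $T\leq T_1$. By \eqref{basic}, its normalized near--minimizers are uniformly bounded in $\|\cdot\|_{-1}$. Using them as test data gives $C_T(R\Omega)\leq C_T(\Rd)+\mathcal E$.

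Take any extremal family in $R\Omega$. Lemma \ref{saddle} b) and \eqref{basic} give $\sum\|\mu_i\|_{-1}^2\leq C$, so $\varphi\leq\mathcal E$ outside $B(0,r_0R)$. This ball is contained in an admissible set, so the integral of $\varphi$ over it is at most $C^*\leq C_T(R\Omega)$. Replacing $u_i$ by $\tilde u_i$, we arrive at
\[
\sum_i\int_0^T\|\tilde u_i(t)\|^2\,dt\leq C_T(\Rd)+\mathcal E,\qquad\Big|\sum_i\|\tilde u_i(T)\|^2-1\Big|\leq\mathcal E .
\]
Let $\eta$ be as in Proposition \ref{ball}. For large $R$, uniformly in $T\leq T_1$, \eqref{cheb} holds in $\Rd$ with $\alpha=\eta T^3$. Consequently
\[
\sqrt\varphi\geq\sqrt{\eta/2}\ e^{-1/2T}-\mathcal E\qquad\text{on }K .
\]
As $\varphi\leq\mathcal E$ outside $B(0,r_0R)$, condition (H) holds for all $T\leq T_1$ once $R$ is large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{scheme}]
In each of the three cases we verified (H) for \emph{every} extremal family. The trial space for $C_T^N$ is invariant under conjugation. Let $X_N$ consist of its real elements. These spaces increase, and by Fourier series their union is dense in $L^2(D)$, hence in $X$. Therefore $C_T^N(a)$ decreases to $C_T(a)$ for each $a$. The functionals are upper semicontinuous on a compact set, so $\max_{\UM}C_T^N\to C^*$.

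Lemmas \ref{saddle} and \ref{crit} hold for $X_N$ and $C_T^N$, with the same proofs. Let $\varphi_N$ be the profile of an extremal family for $C_T^N$, so that $\max_b\int b\varphi_N\to C^*$. By Lemma \ref{saddle} a), every subsequence has a further subsequence along which $\varphi_N^\delta\to\varphi^\delta$ uniformly for each $\delta$, where $\varphi$ belongs to an extremal family for $C_T$. By \eqref{tail}, $\varphi_N\to\varphi$ uniformly on compact subsets of $\overline\Omega\setminus K$.

Let $s$ be as in (H) for $\varphi$. By compactness of $K$, we have $\min_K\varphi^\delta>s$ for some $\delta$. Hence $\min_K\varphi_N>s$ for large $N$. Since $\{\varphi=s\}$ is null, also $|\{\varphi_N>s\}|\to|\{\varphi>s\}|<m$. Thus $\varphi_N$ satisfies (H), and Lemma \ref{crit} provides $\omega_N^*$. Lemma \ref{level} with $E=K$ gives $\omega_N^*\to\omega^*$. The closure of $\omega^*$ is the support of $\chi_{\omega^*}dx$, so it does not depend on $\varphi$. Both conclusions therefore hold for the full sequence.
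\end{proof}

\section{Appendix: Gaussian Estimates for the Heat Equation}

\begin{proof}[Proof of Lemma \ref{gauss}]
a) We use Davies' method of exponential weights \cite{da,cs}. Let $\chi\in C_c^\infty(D_{\eta/2})$ equal $1$ near $K$, and let $f=(1-\Delta)^{-1}\mu$ on $\Rd$. Then $\mu=f_0+\Delta f_1$, with $f_0=\chi f+[\Delta,\chi]f$ and $f_1=-\chi f$. Both functions are supported in $D_{\eta/2}$, and $\|f_j\|\leq C_\eta\|\mu\|_{-1}$.

Fix $x$ and $\alpha>0$, and put $\psi=\min\{\rho,\rho(x)\}$. Let $v=e^{t\Delta}f_j$, where $t=se^{i\vartheta}=1/(4\tau)$. Then
\[
\frac d{ds}\|e^{\alpha\psi}v\|^2\leq-2\cos\vartheta\,\|e^{\alpha\psi}\nabla v\|^2+4\alpha\|e^{\alpha\psi}v\|\,\|e^{\alpha\psi}\nabla v\|\leq\frac{2\alpha^2}{\cos\vartheta}\|e^{\alpha\psi}v\|^2 .
\]
Integrating and optimizing in $\alpha$, we obtain
\[
\|v\|_{L^2(V)}\leq e^{-(\rho(x)-\eta)_+^2\mathrm{Re}\,\tau}\|f_j\|,\qquad V=\{\rho\geq\rho(x)-\eta/2\}.
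\]
On solutions, $\Delta=\partial_t=-4\tau^2\partial_\tau$. Cauchy's estimates on discs of radius $1$ in the variable $\tau$ therefore bound $\|\Delta^nu\|_{L^2(V)}$, $0\leq n\leq d$, by the right hand side in a). The set $V$ contains $\Omega\cap B(x,c\eta)$, and all $\Delta^nu$ vanish on $\partial\Omega$. Local elliptic regularity up to the boundary and Sobolev embedding give the pointwise bound.

b) Let $v=e^{t\Delta}f\geq0$. Join a point of $D$ to $x$ by a polygonal path in $\Omega$ with $J$ segments and length $l$, and let $\eta>0$ be small. Let $\Theta>0$ be the first Dirichlet eigenfunction of $B(0,\eta)$, with eigenvalue $\kappa$. For $y,b\in\Rd$ the function
\[
\exp\big(-\tfrac12b\cdot(z-y-sb)-\tfrac14|b|^2s-\kappa s\big)\,\Theta(z-y-sb)
\]
solves the heat equation in $(s,z)$ on the moving ball $|z-y-sb|<\eta$, and it vanishes on the lateral boundary. We traverse the path at speed $|b|=l/t$ and compare $v$ with a multiple of this function on each segment. This gives
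\[
v(t,x)\geq c_\eta\exp\big(-l^2/4t-Jl\eta/t-\kappa t\big).
\]
Now let $t\to0$, then $\eta\to0$, and then $l\to\rho(x)$.
\end{proof}

We also used the following standard bounds. Let $\Omega$ be bounded, $0\in\Omega$ and $\ell=\min\{1,\sqrt T\}$. For $x\in\Omega$ and $y$ in a small fixed ball around $0$,
\begin{align}
&|\nabla_yk(t,x,y)|\leq Ct^{-(d+1)/2}\ \ (t\leq1),\qquad k(t,y,0)\geq ct^{-d/2}\ \ (|y|^2\leq t\leq2),\label{k1}\\
&\|\nabla_yk(T,\cdot,y)\|\leq C\ell^{-1}\|k(T,\cdot,0)\|\qquad(T>0),\label{k2}\\
&k(t,x,y)+|\nabla_yk(t,x,y)|\leq C_s\,e^{-\lambda_1t}\qquad(t>0,\ |x-y|\geq s>0).\label{k3}
\end{align}
Indeed, $k$ is dominated by the Gaussian kernel, so interior gradient estimates give $|\nabla_yk|\leq Ct^{-(d+1)/2}e^{-c|x-y|^2/t}$ for $t\leq1$. By the maximum principle, $k(t,\cdot,0)$ differs from the Gaussian kernel by $O(e^{-c/t})$, which is Kac's principle. With the positivity of $k$ this yields the lower bound in \eqref{k1}. Since $\|k(T,\cdot,0)\|^2=k(2T,0,0)$, the bounds \eqref{k2} and \eqref{k3} follow for times up to $1$. For larger times they follow from the eigenfunction expansion and $\|k(T,\cdot,0)\|\geq e^{-\lambda_1T}|\Psi_1(0)|$.

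\end{document}
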